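# A short convergence proof for a class of derivative-free minimization algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ting extended Powell's global and superlinear convergence theorems to trust-region algorithms with finite-difference gradients, in which the second derivative approximations may grow linearly with the total length of the trial steps. We obtain both theorems from one short lemma, proved by exhibiting a monotone quantity.

If $f$ is differentiable and bounded below, and its gradient is continuous on the initial level set, then the norms of the difference gradients have lower limit zero unless the run stalls. A stalled run eventually rejects every step while keeping a fixed nonzero difference step-size. This exception is necessary: Ting's statement omits it, and Ting's proof tacitly excludes it.

If the iterates converge to a point near which the Hessian is continuous and positive definite, and Ting's condition of Dennis–Moré type holds, then the convergence is Q-superlinear.

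**Keywords:** derivative-free minimization, trust region, global convergence, Q-superlinear convergence.

## 1. Introduction

Powell [4] proved global and superlinear convergence for a class of trust-region algorithms whose second derivative approximations $B_k$ are not assumed to be bounded. Ting [9] adapted this analysis to finite-difference gradients. The main results of [9] are Theorem 3.1 (global convergence) and Theorem 4.2 (superlinear convergence).

The proofs in [9] establish twice that the steps are summable, once for each theorem. Both arguments group the unsuccessful iterations into geometric blocks, apply a harmonic-mean inequality, and invoke the Abel–Dini theorem on series. The superlinear theorem also needs the global theorem, two lemmas of local estimates, and a version of the Dennis–Moré characterization [3] quoted from another report.

Later proofs of global convergence [5, 8] allow faster growth of $B_k$, which we do not treat. They combine a lower bound on the radius with a separate argument that passes from successful iterations to all iterations. The recent account of Rieussec and Bastin follows this route [6, Lemma 3.3], and quotes local summability of the steps from Powell [7, Section 4].

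Our proof rests on the observation that both theorems reduce to one hypothesis: *the step length and the square root of the remaining decrease in $f$ are at most a constant times the norm of the difference gradient.* This holds trivially if global convergence fails, and it follows from Taylor's theorem in the local setting. Under it, a single explicit quantity is nonincreasing at every iteration, successful or not. This replaces the block sums and series arguments. The superlinear theorem then needs neither the global theorem nor the Dennis–Moré characterization. Nothing beyond elementary calculus is quoted.

Several ingredients are inherited. The plan of bounding $B_k$ through summability of the steps comes from [4, 9]. Telescoping the square root of the remaining decrease is used in [9], and is familiar from Łojasiewicz-type arguments [1]. The observations that successful boundary steps cannot shrink, and that one late Newton step forces the next, also appear in [9]. Potentials combining the objective with the radius occur in [2]. Our contribution is the common hypothesis, the particular monotone quantity, and the shorter deductions they allow.

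Section 2 describes the algorithms and the corrections that their printed description needs. Section 3 proves the lemma and the global theorem, with an example showing that stalled runs must be excluded. Section 4 proves the superlinear theorem. Section 5 applies the lemma to recover the boundedness theorem of [9].

## 2. The class of algorithms

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, with gradient $g$ and, where it exists, Hessian $G$. Norms are Euclidean. For a step-size vector $h$, the difference gradient has components

$$
\bar g(x,h)_i=
\begin{cases}
\bigl(f(x+h_ie_i)-f(x)\bigr)/h_i, & h_i\ne0,\\
g(x)_i, & h_i=0.
\end{cases}
\tag{2.1}
$$

Iteration $k$ starts with a point $x_k$, a symmetric matrix $B_k$, a radius $\Delta_k\in(0,\bar\Delta]$ and a step-size vector $h_k$. Write $g_k=g(x_k)$ and $\bar g_k=\bar g(x_k,h_k)$. As in [9], we study infinite runs with $\bar g_k\neq0$ for all $k$. For the trial step $s_k$, put

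$$
t_k=\|s_k\|,\qquad \gamma_k=\|\bar g_k\|,
$$

and denote the actual and predicted reductions by

$$
a_k=f(x_k)-f(x_k+s_k),\qquad p_k=-\bar g_k^Ts_k-\tfrac12s_k^TB_ks_k .
$$

The constants $C_i$ are positive and numbered as in [9], with $C_6<1$, $C_7\ge1$ and $C_9<1$.

**Step 1.** Choose $s_k$ with $0<t_k\le\Delta_k$ such that

$$
t_k=\Delta_k\quad\text{or}\quad B_ks_k=-\bar g_k, \tag{2.2}
$$

$$
p_k\ge C_3\gamma_k\min\{t_k,\ \gamma_k/\|B_k\|\}, \tag{2.3}
$$

where the minimum is $t_k$ if $B_k=0$. A step with $B_ks_k=-\bar g_k$ is a *Newton step*. If $a_k>0$, the step is *accepted* and $x_{k+1}=x_k+s_k$. Otherwise it is *rejected* and $x_{k+1}=x_k$.

**Step 2.** The iteration is *successful* if $a_k\ge C_6p_k$. Since $p_k>0$, successful steps are accepted. Choose the next radius so that

$$
t_k\le\Delta_{k+1}\le C_7t_k\ \text{ after a success},\qquad
\Delta_{k+1}\le C_9t_k\ \text{ otherwise}. \tag{2.4}
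$$

**Step 3.** Update the matrix by any rule that ensures, for all $k$,

$$
\|B_k\|\le C_4+C_5\sum_{i\le k}t_i. \tag{2.5}
$$

After an accepted step, choose $h_{k+1}$ so that

$$
\|h_{k+1}\|\le\min\{C_1t_k^2,\|h_k\|\},\qquad
\|h_k\|-\|h_{k+1}\|\le C_2t_k^2. \tag{2.6}
$$

After a rejected step, either keep $h_{k+1}=h_k$, as [9] prescribes, or impose (2.6).

This description corrects three slips in Section 2 of [9], each in the way that the proofs there require. The Newton step carries a minus sign, any other step has length $\Delta_k$, and $C_9<1$ is strict. In other respects our class is larger. We do not require $B_k$ to be positive definite at Newton steps, and we need no lower bound on the radius after a failure.

Call a run *stalled* if (2.6) holds for only finitely many $k$. In a stalled run all late steps are rejected, so $x_k$, $h_k$ and $\bar g_k$ are eventually constant and $t_k\to0$ geometrically. The final step-size is nonzero, since otherwise (2.6) would hold for all large $k$.

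In a run that is not stalled,

$$
\|h_k\|\le(C_1+C_2)t_k^2\qquad\text{for every }k. \tag{2.7}
$$

To see this, let $j\ge k$ be the first index at which (2.6) holds. The steps $k,\dots,j-1$ are rejected with the step-size kept, so $h_j=h_k$ and $t_j\le t_k$. Now add the inequalities (2.6) at $j$.

## 3. Global convergence

The values $f(x_k)$ are nonincreasing. When their limit $f_\infty$ is finite, define

$$
r_k=\sqrt{f(x_k)-f_\infty}.
$$

The hypothesis common to both theorems is that, for a constant $A>0$,

$$
t_k+r_k\le A\gamma_k. \tag{3.1}
$$

**Lemma 3.1.** *Suppose that $f_\infty$ is finite.*

*(i) If (3.1) holds at every successful iteration, then $\sum t_k<\infty$. Consequently $x_k$ converges and $B_k$ is bounded.*

*(ii) If (3.1) holds at every iteration and $a_k-p_k=o(\gamma_kt_k)$, then all late iterations are successful and infinitely many steps are Newton steps.*

**Proof.** Put

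$$
V_k=1+t_k+(1-C_9)\sum_{i<k}t_i,
\qquad\text{so that}\qquad
V_{k+1}-V_k=t_{k+1}-C_9t_k .
$$

We have $V_k\ge1$, and $\|B_k\|=O(V_k)$ by (2.5). Hence, wherever (3.1) holds, both entries of the minimum in (2.3) are at least a fixed multiple of $t_k/V_k$. Thus for a constant $c>0$,

$$
p_k\ge c\,\gamma_kt_k/V_k. \tag{3.2}
$$

(i) By (2.4), a failure gives $V_{k+1}\le V_k$. A success gives $V_{k+1}-V_k\le C_7t_k$ and

$$
cC_6\,\gamma_kt_k/V_k\ \le\ a_k\ =\ r_k^2-r_{k+1}^2\ \le\ 2A\gamma_k(r_k-r_{k+1}).
$$

So in both cases, with $K=2AC_7/(cC_6)$,

$$
V_{k+1}/V_k\ \le\ 1+K(r_k-r_{k+1})\ \le\ e^{K(r_k-r_{k+1})}.
$$

That is, **$V_ke^{Kr_k}$ is nonincreasing.** Therefore $V_k$ is bounded, which proves (i).

(ii) Since $V_k$ is bounded, (3.2) gives $a_k/p_k\to1$. All late iterations are therefore successful and have $\Delta_{k+1}\ge t_k$. The positive numbers $t_k$ tend to zero, so $t_{k+1}<t_k\le\Delta_{k+1}$ for infinitely many $k$. For each such $k$, (2.2) makes $s_{k+1}$ a Newton step. ∎

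The next theorem is Theorem 3.1 of [9] for every run for which that statement is true. Its continuity hypothesis is weaker: [9] assumes that $g$ is uniformly continuous on the convex hull of the level set.

**Theorem 3.2.** *Let $f$ be differentiable and bounded below, and let $g$ be continuous on $\{x:f(x)\le f(x_1)\}$. Then $\liminf\|\bar g_k\|=0$ if and only if the run is not stalled.*

**Proof.** In a stalled run, $\bar g_k$ is eventually a nonzero constant.

Suppose that the run is not stalled and $\inf\gamma_k>0$. Since $t_k$ and $r_k$ are bounded, (3.1) holds for all $k$. By Lemma 3.1(i), $t_k\to0$, $B_k$ is bounded, and $x_k$ tends to a point $x^*$ of the level set. Thus $g_k\to g(x^*)$, and $h_k\to0$ by (2.7). Moreover,

$$
f(x_k+v)-f(x_k)=g(x^*)^Tv+o(\|v\|)\qquad(k\to\infty,\ v\to0). \tag{3.3}
$$

Indeed, if no step is ever accepted, this is differentiability at $x^*=x_1$. Otherwise $f(x^*)<f(x_1)$, so $g$ is continuous near $x^*$ and the mean value theorem applies.

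Applying (3.3) to the quotients in (2.1) gives $\bar g_k\to g(x^*)$. Applying it to $v=s_k$ then gives $a_k-p_k=o(t_k)=o(\gamma_kt_k)$. By Lemma 3.1(ii) there are infinitely many Newton steps. Along them $\gamma_k\le\|B_k\|t_k\to0$, a contradiction. ∎

**Example.** Stalling does occur under the printed rules of [9]. Take

$$
f(x)=x^2,\quad x_k=-1,\quad h_k=4,\quad B_k=1,\quad \Delta_k=2^{1-k},\quad s_k=-\Delta_k .
$$

Then $\bar g_k=2$, so the Newton step lies outside the trust region. Also $p_k=2t_k-t_k^2/2\ge t_k$, so (2.3) holds with $C_3=1/2$. Every step increases $f$ and is rejected, the radius is halved, and the step-size is kept. Hence $\bar g_k=2$ for all $k$, and Theorem 3.1 of [9] is false as printed.

The proof in [9] misses this case because it uses $\|h_{k+1}\|\le C_1t_k^2$ at every iteration, including rejected ones. That inequality rules out stalling, since in a stalled run $t_k\to0$ while $h_k$ is eventually a nonzero constant. So Theorem 3.2 covers every run to which that proof applies.

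## 4. Superlinear convergence

The following is Theorem 4.2 of [9]. It needs no proviso about stalling, and stationarity of the limit is part of the conclusion.

**Theorem 4.1.** *Suppose that $x_k\to x^*$, that $G$ exists and is continuous near $x^*$, and that $G_*=G(x^*)$ is positive definite. Suppose also that*

$$
\|(B_k-G_*)s_k+\bar g_k-g_k\|=o(t_k). \tag{4.1}
$$

*Then $g(x^*)=0$, all late steps are successful Newton steps, and*

$$
\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0 .
$$

**Proof.** *The model is accurate along the step.* By (2.4),

$$
t_{k+1}\le C_9t_k+C_7\|x_{k+1}-x_k\|.
$$

Since $t_k$ is bounded and $C_9<1$, taking upper limits gives $t_k\to0$. Next,

$$
\bar g_k-g_k=o(t_k). \tag{4.2}
$$

If the run is not stalled, the mean value theorem and (2.7) give $\bar g_k-g_k=O(\|h_k\|)=O(t_k^2)$, because $g$ is Lipschitz near $x^*$. If it is stalled, then $t_k$ decays geometrically and $B_k$ is bounded. By (4.1), the eventually constant vector $\bar g_k-g_k$ then tends to zero, so it is eventually zero.

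From (4.1) and (4.2) we get $B_ks_k=G_*s_k+o(t_k)$. Taylor's theorem now yields

$$
a_k-p_k=o(t_k^2),\qquad g(x_k+s_k)=\bar g_k+B_ks_k+o(t_k). \tag{4.3}
$$

*The lemma applies.* Fix $m>0$ smaller than the least eigenvalue of $G_*$. For large $k$ we have $0<p_k\le\gamma_kt_k-\tfrac m2t_k^2$. Together with (4.2), this gives

$$
t_k=O(\gamma_k),\qquad \|g_k\|/\gamma_k\to1. \tag{4.4}
$$

For $x,y$ in a small ball about $x^*$, Taylor's theorem gives

$$
f(x)-f(y)\ \le\ \|g(x)\|\,\|y-x\|-\tfrac m2\|y-x\|^2\ \le\ \frac{\|g(x)\|^2}{2m}. \tag{4.5}
$$

Since $f_\infty=f(x^*)$, taking $x=x_k$ and $y=x^*$ shows that $r_k=O(\gamma_k)$. Thus (3.1) holds for all $k$ with a suitable $A$, and $a_k-p_k=o(\gamma_kt_k)$. By Lemma 3.1(ii), all late iterations are successful and infinitely many steps are Newton steps.

*Newton steps persist.* As $k\to\infty$ through the Newton steps, (4.3) gives $g_{k+1}=o(t_k)$, and then (4.4) gives $t_{k+1}=o(t_k)$. So every sufficiently late Newton step has $t_{k+1}<t_k\le\Delta_{k+1}$, and by (2.2) it is followed by another. Hence all late steps are Newton steps, and

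$$
\|g_{k+1}\|=o(t_k)=o(\|g_k\|).
$$

In particular $g(x^*)=0$. Since $G_*$ is nonsingular, $\|g_k\|$ and $\|x_k-x^*\|$ are within constant factors of each other for large $k$, and they are nonzero by (4.4). The result follows. ∎

## 5. Application

The lemma also gives Theorem 3.5 of [9], which does not assume (4.1). It was not needed above.

**Theorem 5.1.** *Suppose that $x_k\to x^*$, that $G$ exists and is continuous near $x^*$, and that $G(x^*)$ is positive definite. Then $\sum\|s_k\|<\infty$ and $B_k$ is bounded.*

**Proof.** By Lemma 3.1(i), it suffices to verify (3.1) at the successful iterations. This is trivial if there are finitely many, so let $k\to\infty$ through them. Then $t_k=\|x_{k+1}-x_k\|\to0$. Also (2.6) gives $\|h_k\|=O(t_k^2)$, so $\bar g_k-g_k=o(t_k)$.

Inequality (4.5) uses only the hypotheses on $G$. Taking $x=x_k$, first with $y=x_{k+1}$ and then with $y=x^*$, gives $t_k+r_k=O(\|g_k\|)$. Hence $\gamma_k/\|g_k\|\to1$, and (3.1) follows. ∎

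Finally, a run cannot stall if (2.6) is imposed after every step. For such algorithms, the hypotheses of Theorem 3.2 on $f$ give $\liminf\|\bar g_k\|=0$ without exception. This includes the case $h_k\equiv0$, which is Powell's setting of exact gradients.
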